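# Sharp Memory–Accuracy Tradeoffs for Decentralized Control of the Two-User Broadcast Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arabneydi and Mahajan learn decentralized strategies on a truncated state space whose dynamics do not depend on the unknown model. Their error bound decays exponentially in the truncation level, but it becomes vacuous as the discount factor $\beta$ approaches one. We determine what is achievable uniformly in $\beta$ on their benchmark, the two-user Multi Access Broadcast Channel (MABC), with costs bounded by $L$ and no reward for collisions. We consider $K$-state controllers driven by common information. Their loss is the excess cost multiplied by $1-\beta$, in the worst case over arrival rates, costs and $\beta$. For deterministic controllers, and for controllers whose state determines the belief, the best loss is of order $L/K$. With common randomness, one memory structure that serves all models achieves $(1+o(1))\,\pi^2L/(6e^2K^2)$, and this constant is optimal. If the memory structure may depend on the model, the optimum is $(1+o(1))\,L/(2e^2K^2)$. Thus a randomized counter needs only the square root of the number of states that truncation needs, and model independence costs asymptotically a factor $\pi/\sqrt3$ in states.

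## 1. INTRODUCTION

### 1.1 Motivation

A team that learns a strategy must first decide what the strategy will remember. In [1], the common information approach of [2] turns the team problem into a partially observable Markov decision process (POMDP). Its beliefs are labelled by an *Incrementally Expanding Representation*, which is then truncated at level $N$. The representation has three features: its update is deterministic, its state determines the belief (property (P2) of [1]), and its update does not involve the unknown parameters (feature (F2)). The stated error bound is $2L\beta^N/(1-\beta)$.

For the MABC, the truncated representation has only $2N+2$ states, and it is natural to suspect that little can be saved. However, the bound is informative only when $N$ is at least of order $1/(1-\beta)$. We ask how many states are needed when no restriction is placed on $\beta$, and what each of the three features costs.

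Earlier work falls into two groups. The first concerns control. The symmetric MABC was studied in [3], and a dynamic program for general arrival rates is given in [4]. Finite-state controllers have been studied through qualitative approximation theorems [5], finite windows under filter stability [6], approximate information states [7], and policy iteration with shared randomness [8]. Limits of finite-memory control in general POMDPs are considered in [9]. Bounds based on discounting or filter stability degenerate here when $\beta$ is near one and an arrival rate is small. We know of no earlier matching upper and lower bounds in the number of states for this channel.

The second group concerns counting with few states. Randomization is known to save memory in hypothesis testing [10] and in counting [11], and our counter is a variant of the one in [11]. The least variable absorption time of a chain with a given number of states is Erlang [12], and the discrete-time bound is in [13]. Replacing a fixed deadline by an Erlang time is also a known device [14]. These ideas underlie our model-dependent result. For the model-independent result, we need a bound for one chain that measures many different durations. We derive it from the loop-erasure formula [15].

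Section 2 describes an optimal strategy. Section 3 proves the bounds in three steps. Section 4 discusses implementation and learning.

### 1.2 Notation

We write $\mathbb P$ and $\mathbb E$ for probability and expectation, $\mathbb E[X;A]=\mathbb E[X\mathbb 1_A]$, and $x_+=\max(x,0)$. Geometric random variables take values in $\{1,2,\dots\}$. One with mean $s$ has variance $s(s-1)$.

### 1.3 System Model

We use the model of [1, Section 5]. User $i\in\{1,2\}$ has a buffer $X^i_t\in\{0,1\}$ and transmits $U^i_t\le X^i_t$. Simultaneous transmissions collide and remain in the buffers. The content left after slot $t$ and the next buffer state are

$$Y^i_t=X^i_t-U^i_t+U^1_tU^2_t,\qquad X^i_{t+1}=\min(Y^i_t+W^i_t,1).$$

The variables $X_1^i$ and $W^i_t$ are mutually independent and Bernoulli with parameter $p_i\in(0,1)$. Each user sees its own buffer and all past transmissions.

A successful transmission by user $i$ costs $\ell_i\in[-L,0]$, a collision costs $\ell_3\in[0,L]$, and silence costs nothing. The condition $\ell_3\ge0$ is our only restriction on the model of [1]. The *throughput cost* $\ell_1=\ell_2=-1$, $\ell_3=0$ is the one simulated there.

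A *model* is a tuple $\theta=(p_1,p_2,\ell_1,\ell_2,\ell_3,\beta)$ with $\beta\in(0,1)$. Let $J$ be the expected discounted cost of a strategy and $J^*$ the team-optimal cost. The *loss* of the strategy is

$$\Delta=(1-\beta)(J-J^*).$$

### 1.4 Problem Formulation

A prescription $A_t\in\{\mathsf0,\mathsf1,\mathsf2,\mathsf B\}$ enables nobody, user 1 only, user 2 only, or both users. An enabled user transmits if it has a packet.

**Definition 1.** A *$K$-state memory* is a set $\mathcal S$ of at most $K$ states, with an initial state and a transition kernel $f$. A *controller* is a memory together with an action map $\psi$. It operates by

$$A_t\sim\psi(\cdot\mid S_t),\qquad S_{t+1}\sim f(\cdot\mid S_t,A_t,\mathbf U_t),$$

using fresh common randomness. It is *deterministic* if $f$ and $\psi$ are. It is *consistent* if the belief about $\mathbf X_t$ given the common history is almost surely a fixed function of $S_t$.

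The strategy learned in [1], including its reset sequence, is a deterministic controller with $2N+O(1)$ states.

**Problem 1.** Find the asymptotic behavior of

$$\epsilon^{\rm dep}_K=\sup_\theta\ \inf_{f,\psi}\ \Delta,\qquad \epsilon^{\rm ind}_K=\inf_f\ \sup_\theta\ \inf_\psi\ \Delta,$$

where $f$ ranges over $K$-state memories.

The second quantity expresses (F2): the memory is fixed beforehand and only the action map is learned.

### 1.5 Main Difficulties

When one user is rarely active, the optimal strategy may poll it at long, regular intervals. A small controller can only approximate such an interval by a random time. A lower bound must allow it to use the traffic as a source of randomness, to abandon a count, and to steer its memory through its actions. For $\epsilon^{\rm ind}_K$, it must also limit how far the same states can be reused for intervals of different lengths.

### 1.6 Contributions

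For the model of Section 1.3 and the controllers of Definition 1, we prove the following.

1) Among deterministic controllers, and among consistent controllers, the optimal worst-case loss lies between $L/(12K)$ and $4L/(K-5)$ for $K\geq6$. The state space of [1] attains the upper bound.

2) Without these restrictions,

$$\lim_{K\to\infty}K^2\epsilon^{\rm dep}_K=\frac{L}{2e^2},\qquad \lim_{K\to\infty}K^2\epsilon^{\rm ind}_K=\frac{\pi^2L}{6e^2}.\tag{1}$$

3) The lower bounds in (1) already hold for the throughput cost, with $p_1$ fixed and $\beta=1-K^{-3}$. In the second, only $p_2$ needs to be unknown.

These statements concern discount factors that may approach one. They do not contradict exponential convergence for a fixed $\beta$.

## 2. Preliminaries on the Coordinated System

Given the common history, the buffers are independent, and buffer $i$ is full with probability $\pi_i=1-(1-p_i)^{a_i}$. We call $a_i\in\{1,2,\dots,\infty\}$ the *age* of user $i$. The ages start at $(1,1)$. Prescriptions $\mathsf0,\mathsf1,\mathsf2$ lead to $(a_1+1,a_2+1)$, $(1,a_2+1)$, $(a_1+1,1)$, respectively. Prescription $\mathsf B$ leads to $(\infty,\infty)$ after a collision and to $(1,1)$ otherwise. The dynamic program on these beliefs yields a team-optimal strategy [2], [4].

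User $i$ delivers $X^i_t-Y^i_t$ packets in slot $t$, and $\mathbb EX^i_{t+1}=p_i+(1-p_i)\mathbb EY^i_t$. Hence every strategy satisfies

$$J=\frac{\ell_1p_1+\ell_2p_2}{1-\beta}+\sum_{t\ge1}\beta^{t-1}\mathbb E\big[w_1Y^1_t+w_2Y^2_t+\ell_3U^1_tU^2_t\big],\tag{2}$$

where $w_i=|\ell_i|(1-\beta(1-p_i))$. We discard the constant term. The value $V(a_1,a_2)\geq0$ is then the minimum of

$$\begin{aligned}
\mathsf0:&\quad w_1\pi_1+w_2\pi_2+\beta V(a_1+1,a_2+1),\\
\mathsf1:&\quad w_2\pi_2+\beta V(1,a_2+1),\\
\mathsf2:&\quad w_1\pi_1+\beta V(a_1+1,1),\\
\mathsf B:&\quad \beta V(1,1)+\pi_1\pi_2\Theta,
\end{aligned}\tag{3}$$

where $\Theta=w_1+w_2+\ell_3+\beta V(\infty,\infty)-\beta V(1,1)$.

For the upper bounds, label the users so that $w_1p_1\ge w_2p_2$. We assume $w_1>0$, since otherwise the constant prescription $\mathsf1$ is optimal.

**Lemma 1.** $V$ is nondecreasing in both ages and $\Theta\ge0$. Prescription $\mathsf0$ is never needed, and $\mathsf2$ is not optimal at $(2,1)$.

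*Proof.* If $V$ is nondecreasing, then $\Theta\ge0$ and all four expressions in (3) are nondecreasing. Value iteration from zero gives the first claim. It follows that $\mathsf1$ dominates $\mathsf0$.

If $\mathsf2$ were optimal at $(2,1)$, monotonicity would give

$$(1-\beta)V(2,1)\ge w_1\big(1-(1-p_1)^2\big)>w_1p_1.$$

But alternating $\mathsf1,\mathsf2,\mathsf1,\dots$ from $(2,1)$ costs $w_2p_2$ or $w_1p_1$ in each slot, a contradiction. ∎

Fix an optimal stationary strategy that avoids $\mathsf0$ and breaks the remaining ties against $\mathsf1$. Let $m\in\{2,\dots,\infty\}$ be the first $a\ge2$ at which it does not choose $\mathsf1$ in state $(1,a)$. The strategy moves among the five states

$$(1,1),\quad(2,1),\quad(1,\infty),\quad(\infty,1),\quad(\infty,\infty)\tag{4}$$

and through *runs* $(1,2),(1,3),\dots,(1,m)$. A finite run ends with a fixed *terminal prescription*, either $\mathsf2$ or $\mathsf B$. Only the runs require a large memory.

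## 3. Approach

In the first step, we replace $m$ by a random time and obtain the upper bounds. In the second, we show that every good controller contains an accurate timer. In the third, we bound the number of states that such timers need.

### 3.1 Step 1: Randomized Counters

Suppose that each run ends at a random age $T\ge2$, drawn independently for each run. For finite $m$, let $F(t)$ be the cost from $(1,2)$ of waiting until age $t$, using the terminal prescription, and then acting optimally. Thus $F(m)=V(1,2)$.

The excess cost of a strategy is the expected discounted sum of its Bellman residuals in (3). A run starting in slot $\sigma$ contributes $\beta^{\sigma-1}(F(T)-F(m))$, and the next run starts no earlier than slot $\sigma+T$. Therefore

$$\Delta\le\frac{1-\beta}{1-\mathbb E\beta^T}\;\mathbb E[F(T)-F(m)].\tag{5}$$

**Lemma 2.** Let $3\le m<\infty$. There is a real $\mu$ with $|\mu-m|<1$ such that the following holds. If $2/\mu\le\eta<1/2$ and $\delta=\mathbb P(T<(1-\eta)\mu)<1$, then

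$$\Delta\le\frac{2e^{-2}L}{(1-\delta)(1-2\eta)^3}\cdot\frac{\mathbb E(T-\mu)^2}{\mu^3}+L\delta.\tag{6}$$

If instead $T=\infty$, then $\Delta\le L/\mu$.

*Proof.* Write $\beta=e^{-b}$ and $r=1-p_2=e^{-c}$. By (3) and Lemma 1, the terminal prescription at age $t$ has value $c_0+c_1(1-r^t)$ with $c_1\ge0$. Summing the waiting costs and using $w_2=|\ell_2|(1-\beta r)$ gives

$$F(t)=F_0+\beta^{t-2}(Br^t-A),\qquad B=|\ell_2|-c_1\le L,$$

for constants $F_0,A$. The difference

$$F(t+1)-F(t)=\beta^{t-2}\big[A(1-\beta)-B(1-\beta r)r^t\big]$$

is negative at $m-1$ and nonnegative at $m$. Hence $A,B>0$. As a function of a real variable, $F$ has a unique minimizer $\mu$, with $|\mu-m|<1$, and

$$F'(t)=B(b+c)\beta^{t-2}(r^\mu-r^t).$$

We may replace $F(m)$ by the smaller number $F(\mu)$ in (5).

Put $\mu'=(1-2\eta)\mu$, $x=c\mu'$ and $y=b\mu'$. For $t\ge(1-\eta)\mu$, integration of $F'$ gives

$$F(t)-F(\mu)\le\frac{L}{2\mu'^2}\,x(x+y)e^{-x-y}(t-\mu)^2.$$

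The prefactor in (5) is at most $y/[\mu'(1-\delta)(1-e^{-y})]$. Since $y/(e^y-1)\le e^{-y/2}$,

$$x(x+y)e^{-x}\frac{y}{e^y-1}\le(x+y/2)^2e^{-(x+y/2)}\le4e^{-2}.$$

This gives the first term of (6). For $2\le t<(1-\eta)\mu$, we have $F(t)-F(\mu)\le B\le L$. The prefactor in (5) is also at most one, which gives the second term.

Finally, $F(\infty)-F(\mu)=\beta^{\mu-2}Br^\mu c/b$. Thus $T=\infty$ has loss at most $Lce^{-c\mu}\le L/\mu$. ∎

To bound $\delta$, we use a standard inequality. For independent geometric variables $G_j$ with means $s_j$, and $x>0$,

$$\mathbb P\Big(\sum_jG_j\le\sum_js_j-x\Big)\le\exp\Big(-\frac{x^2}{4\sum_js_j^2}\Big).\tag{7}$$

It follows from Chernoff's method, the bound $e^{-v}\le1-v+v^2/2$ for $v\ge0$, and $\mathbb EG_j^2\le2s_j^2$.

**Theorem 1.**

(a) For $K\ge6$, there is one $K$-state memory on which every model has a deterministic and consistent controller with $\Delta\le4L/(K-5)$.

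(b) $\epsilon^{\rm dep}_K\le(1+o(1))\,L/(2e^2K^2)$.

(c) $\epsilon^{\rm ind}_K\le(1+o(1))\,\pi^2L/(6e^2K^2)$, and deterministic action maps suffice.

*Proof of (a).* Let $N=\lfloor K/2\rfloor-1$. Keep the pairs $(1,a)$ and $(a,1)$ with $a\le N$, and the three pairs in (4) with an infinite age. These are the $2N+2$ states of [1].

Follow the optimal strategy, except that if $m>N$, choose $\mathsf2$ at $(1,N)$. Since $V(2,1)\le w_2p_2+V(1,N)$, this choice has Bellman residual at most $w_1p_1+w_2p_2\le2L$. As in (5),

$$\Delta\le\frac{2L\beta^{N-2}(1-\beta)}{1-\beta^N}\le\frac{2L}{N-1}\le\frac{4L}{K-5}.$$

*Proof of (b).* Let $n=K-6$. If $m\le n+2$ or $m=\infty$, the optimal strategy fits in $K$ states. Otherwise use the states (4), $n$ consecutive waiting states, and one terminal state. Leave each waiting state with probability $n/(\mu-2)$ per slot. Then $\mathbb ET=\mu$ and

$$\frac{\operatorname{Var}T}{\mu^3}\le\frac1{n(\mu-2)}-\frac1{(\mu-2)^2}\le\frac1{4n^2}.$$

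By (7), $\delta\le e^{-\eta^2n/4}$. Apply (6), let $K\to\infty$, and then let $\eta\to0$.

*Proof of (c).* For large $n$, put $\omega=\pi/(2n)$, $n_0=\lceil n^{3/4}\rceil$ and $k=\lceil\log n\rceil$. Define

$$s(M)=1+\min\{\omega^2M^2,\ M/\sqrt n\},\qquad M_1=n_0+1,\qquad M_{j+1}=M_j+s_j,$$

where $s_j=s(M_j)$. Let $j^*$ be the first index with $M_{j^*}\ge n^3$.

The memory consists of the states in (a) with $N=n_0$, and a ladder with levels $1,\dots,j^*$. Levels $1,1+k,1+2k,\dots$ are *checkpoints*. Each checkpoint has two copies, which record whether it was entered under $\mathsf1$ or $\mathsf2$. The transitions are as follows.

- Ages are updated exactly until a finite age exceeds $n_0$. The memory then enters level 1.
- At a checkpoint entered under $\mathsf1$, prescription $\mathsf2$ leads to $(2,1)$. At one entered under $\mathsf2$, prescription $\mathsf1$ leads to $(1,2)$.
- In all other cases, $\mathsf1$ and $\mathsf2$ advance level $j<j^*$ to level $j+1$ with probability $1/s_j$. Otherwise, and at level $j^*$, the state is unchanged.
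- Prescription $\mathsf B$ leads to $(\infty,\infty)$ or $(1,1)$ as usual. Prescription $\mathsf0$ is not used.

This memory is symmetric in the users and does not depend on $\theta$.

We first count its states. Since $s_j\le2M_j/\sqrt n$, we have $s_{j+1}/s_j=1+O(n^{-1/2})$. Hence

$$j^*\le(1+o(1))\int_1^{3n^3}\frac{dM}{s(M)}\le(1+o(1))\Big[\frac{\pi}{2\omega}+\sqrt n\log(3n^3)\Big]=(1+o(1))n.$$

The exact ages and the second copies add $o(n)$ states.

We next choose the action map. If $m\le n_0$ or $m=\infty$, the optimal strategy can be implemented exactly. If $n^3/2<m<\infty$, never ending the run has loss $O(L/n^3)$ by Lemma 2. In the remaining case, use the terminal prescription at the last checkpoint $j$ with $M_j\le\mu+1$. Then $\mathbb ET=M_j$ and

$$\operatorname{Var}T=\sum_{i<j}s_i(s_i-1)\le\omega^2\sum_{i<j}M_i^2(M_{i+1}-M_i)\le\frac{\omega^2M_j^3}{3}.$$

The bias satisfies $|M_j-\mu|=O(ks_j)$. Since $M_j\ge n^{3/4}$,

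$$s_j^2\le2+2\omega^2M_j^3/\sqrt n=O(n^{-1/4})\,\omega^2M_j^3.$$

Thus, uniformly in $\theta$, we have $M_j=(1+o(1))\mu$ and

$$\frac{\mathbb E(T-\mu)^2}{\mu^3}\le(1+o(1))\frac{\pi^2}{12n^2}.$$

Also $\sum_{i<j}s_i^2\le2M_j^2/\sqrt n$, so (7) gives $\delta=o(n^{-2})$ for each fixed $\eta$. Apply (6) with $n=(1-o(1))K$, and then let $\eta\to0$. ∎

### 3.2 Step 2: From Controllers to Timers

For the lower bounds, scale the costs so that $L=1$. Put $\zeta=1-3e^{-2}\approx0.594$. For an integer $m\ge3$, consider the models

$$p_1\in[\sqrt\zeta,1),\qquad r=1-p_2=e^{-2/m},\qquad(\ell_1,\ell_2,\ell_3)=(-\zeta/p_1^2,-1,0).\tag{8}$$

The choice $p_1=\sqrt\zeta$ gives the throughput cost. All these models satisfy $\zeta(1+p_1)>1$.

Cut time into *cycles*, ending a cycle after each slot whose prescription is not $\mathsf1$. Let $b_t\ge1$ be the position of slot $t$ in its cycle. The age $a_2$ in slot $t$ is at least $b_t$, and it is either finite throughout a cycle or infinite throughout it. Define the *gain*

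$$\Xi_t=(3e^{-2}-r^{b_t})\,\mathbb 1\{A_t\in\{\mathsf0,\mathsf2\},\ a_2<\infty\}.$$

**Lemma 3.** In the models (8), every controller satisfies

$$\Delta\ge\frac{2e^{-2}}m-(1-\beta)\sum_{t\ge1}\beta^{t-1}\mathbb E\,\Xi_t-5(1-\beta).\tag{9}$$

*Proof.* Let $\mathbb E_t$ denote conditioning on the common history and $A_t$. Put

$$c_t=\mathbb E_t\big[(\zeta/p_1)Y^1_t+p_2Y^2_t\big].$$

Each weight $w_i$ in (2) exceeds the corresponding weight here by a number in $[0,1-\beta]$. Let $\phi_t=1-r^{b_t}$ if $a_2<\infty$, and $\phi_t=\zeta$ otherwise. In both cases $\phi_t\le\pi_2$. We claim that

$$c_t+\mathbb E_t\phi_{t+1}-\phi_t\ge p_2-\Xi_t.\tag{10}$$

There are five cases.

- If $a_2<\infty$ and $A_t=\mathsf1$, then $c_t\ge p_2(1-r^{b_t})$ and $\phi_{t+1}-\phi_t=p_2r^{b_t}$.
- If $a_2<\infty$ and $A_t\in\{\mathsf0,\mathsf2\}$, then $c_t\ge\zeta$ and $\phi_{t+1}=p_2$.
- If $a_2=\infty$ and $A_t\in\{\mathsf0,\mathsf1\}$, then $c_t\ge p_2$ and $\phi_{t+1}=\phi_t$.
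- If $a_2=\infty$ and $A_t=\mathsf2$, then $c_t\ge\zeta=\phi_t$ and $\phi_{t+1}=p_2$.
- If $A_t=\mathsf B$, then $c_t+\mathbb E_t\phi_{t+1}=p_2+\zeta(1+1/p_1)\pi_1\pi_2\ge p_2+\pi_2$.

This proves (10). Because $0\le\phi_t\le1$, the discounted sum of its increments lies in $[-1,1]$. With $H=1/(1-\beta)$, the sum in (2) is therefore at least

$$p_2H-\sum_t\beta^{t-1}\mathbb E\,\Xi_t-1.$$

Now consider the strategy that uses $\mathsf2$ in slots $m,2m,\dots$ and $\mathsf1$ otherwise. It attains equality in (10), and it gains $2e^{-2}$ at each use of $\mathsf2$. Since $\sum_{j\ge1}\beta^{jm-1}\ge H/m-1$, its sum in (2) is at most $p_2H-2e^{-2}H/m+4$. Subtracting gives (9). ∎

**Theorem 2.** For every $K$, there is a model in which every deterministic $K$-state controller and every consistent $K$-state controller has $\Delta\ge L/(12K)$.

*Proof.* In (8), take $m=3K$ and $1-\beta=10^{-3}/K$. Since $e^{-2/3}>3e^{-2}$, a positive gain requires $b_t>K$.

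During a cycle with finite $a_2$, the beliefs are all different. A consistent controller thus visits different states, so it never has a positive gain.

For a deterministic controller, suppose that user 1 has a packet in every slot up to $t$. Within a cycle, the memory then follows a fixed map. A cycle that ends at $t$ cannot have repeated a state, so $b_t\le K$. Hence $\mathbb E\,\Xi_t\le t(1-p_1)$.

In both cases, (9) gives

$$\Delta\ge\frac{2e^{-2}/3-0.005}{K}-\frac{1-p_1}{1-\beta}.$$

This exceeds $1/(12K)$ when $p_1$ is close enough to one. ∎

We now turn to general controllers. From here on, $p_1=\sqrt\zeta$ and $\beta=1-K^{-3}$. From the second slot of a cycle onward, user 1 has age one. While the prescription is $\mathsf1$, the memory therefore moves according to

$$P(v,v')=p_1f(v'\mid v,\mathsf1,(1,0))+(1-p_1)f(v'\mid v,\mathsf1,(0,0)).\tag{11}$$

For a given memory, $P$ depends on neither $p_2$ nor $\psi$.

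**Definition 2.** A *timer in $P$* consists of a starting state $v_0$, a number $z\in(0,1)$, and probabilities at each state to *continue*, *ring* or *abort*. On continuing, the state moves according to $P$. The other two outcomes stop the timer. Let $T$ be the number of states visited, counting repetitions, and let

$$h(v)=\mathbb E_v[z^T;\text{ring}].$$

We require $h(v_0)>0$. The *tilted law* $\hat{\mathbb P}$ has density $z^T\mathbb 1\{\text{ring}\}/h(v_0)$.

A sequence of timers indexed by $K$ is *$(u,\alpha)$-accurate* if $1-z=O(1/K)$, $h(v_0)$ is bounded away from zero, and

$$\hat{\mathbb E}T=(u+o(1))K,\qquad\widehat{\operatorname{Var}}\,T\le(\alpha u^3+o(1))K.$$

Let $Q(v,v')$ be the probability of continuing from $v$ and moving to $v'$. Under the tilted law, the states form a killed Markov chain on $\{h>0\}$ with matrix

$$\hat Q(v,v')=z\,Q(v,v')\,h(v')/h(v).\tag{12}$$

Its spectral radius is at most $z$. Tilting removes the effect of rare, very long cycles without adding states.

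**Lemma 4.** Fix $u,\alpha>0$, and let $m=\lfloor uK\rfloor$ in (8). Suppose that, along a sequence $K\to\infty$, there are controllers with $\Delta\le2e^{-2}\alpha/K^2$. Then their matrices (11) contain $(u,\alpha)$-accurate timers.

*Proof.* By (9), we can choose $\kappa=(\alpha u+o(1))/K$ such that, with $g=2e^{-2}(1-\kappa)/m$,

$$\mathbb E\sum_{t\ge1}\beta^t(\Xi_t-g)>0.$$

Split this sum into cycles. Cycles of length one, and cycles with $a_2=\infty$, contribute negatively. In each other cycle, condition on the history through the memory state of its second slot. From that slot on, read $\mathsf1$ as continue, $\mathsf0$ or $\mathsf2$ as ring, and $\mathsf B$ as abort. The cycle has length $R=T+1$. For some starting state $v_0$, we must have

$$\mathbb E_{v_0}\big[\beta^R(3e^{-2}-e^{-2R/m});\text{ring}\big]>g\,\mathbb E_{v_0}\sum_{t=1}^R\beta^t.\tag{13}$$

Let $Z=\mathbb E_{v_0}[\beta^R;\text{ring}]$, and let $\bar{\mathbb E}$ denote expectation under the density $\beta^R\mathbb 1\{\text{ring}\}/Z$. Put

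$$X=2R/m,\qquad\bar x=\bar{\mathbb E}X,\qquad\chi(x)=3-e^{2-x}-(1-\kappa)x.$$

The function $\chi$ is concave, and its maximum is at most $3\kappa$.

The sum in (13) is at least $\beta+(R-1)\beta^R\mathbb 1\{\text{ring}\}$. This gives $Z(3e^{-2}\kappa+g)>g\beta$. Since $\kappa$ and $g$ both have order $1/K$, the mass $Z$ is bounded away from zero.

The same sum is also at least $R\beta^R\mathbb 1\{\text{ring}\}$, so $\bar{\mathbb E}\chi(X)>0$. By Jensen's inequality $\chi(\bar x)>0$, which forces $\bar x\to2$. Moreover,

$$\bar{\mathbb E}e^{2-X}<3-(1-\kappa)\bar x\le e^{2-\bar x+\kappa\bar x}.$$

Thus the convex function $\Lambda(\lambda)=\log\bar{\mathbb E}e^{-\lambda(X-\bar x)}$ satisfies $\Lambda(0)=\Lambda'(0)=0$ and $\Lambda(1)\le\kappa\bar x$.

Taylor's theorem on $[0,1-\sqrt\kappa]$ gives a point $\lambda$ of this interval with $\Lambda''(\lambda)\le(4+o(1))\kappa$. Convexity gives

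$$0\le\Lambda'(\lambda)\le\Lambda(1)/\sqrt\kappa=o(1).$$

Take $z=\beta e^{-2\lambda/m}$. Under the resulting tilted law, $X$ has mean $\bar x-\Lambda'(\lambda)$ and variance $\Lambda''(\lambda)$. Since $T=mX/2-1$, these are the required moments. Finally, $h(v_0)\ge Z\,\bar{\mathbb E}e^{-\lambda X}\ge Ze^{-\bar x}$. ∎

### 3.3 Step 3: The Number of States of a Timer

The next lemma refines the variance bound of [12], [13]. It assigns a share of the variance to each state.

**Lemma 5.** Consider a finite killed Markov chain started at $v_0$, whose matrix $Q$ has spectral radius below one. Let $G=(I-Q)^{-1}$, and let $T$ be the number of states visited, counting repetitions. Then

$$\operatorname{Var}T+\mathbb ET\ge\sum_vG(v_0,v)\,G(v,v).\tag{14}$$

In particular, a chain with at most $K$ states has $\operatorname{Var}T+\mathbb ET\ge(\mathbb ET)^2/K$.

*Proof.* Let $N_v$ be the number of visits to $v$. Condition on the loop erasure $\gamma=(v_0,\dots,v_j)$ of the trajectory. A trajectory with this loop erasure is obtained, in exactly one way, by inserting at each $v_i$ a closed walk that avoids $v_0,\dots,v_{i-1}$. By Cramer's rule, the total weight of these closed walks is a ratio of successive principal minors. The ratios telescope (see [15, Ch. 9]). With $D=\operatorname{diag}(e^{x_v})$ and $x$ near zero, we obtain

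$$\mathbb E\big[e^{\sum_vx_vN_v}\mid\gamma\big]=C_\gamma\,e^{\sum_{v\in\gamma}x_v}\,\frac{\det\big((I-DQ)|_{\gamma^c}\big)}{\det(I-DQ)},$$

where $C_\gamma$ does not depend on $x$.

Let $G_\gamma=(I-Q|_{\gamma^c})^{-1}$, extended by zeros. Differentiating the logarithm at $x=0$ gives

$$\mathbb E[N_v\mid\gamma]=G(v,v)-G_\gamma(v,v),$$

$$\operatorname{Cov}(N_v,N_w\mid\gamma)=G(v,w)G(w,v)-G_\gamma(v,w)G_\gamma(w,v)-\mathbb 1\{v=w\}\,\mathbb E[N_v\mid\gamma].$$

Since $0\le G_\gamma\le G$ entrywise, the covariances with $v\neq w$ are nonnegative. Consequently,

$$\operatorname{Var}(T\mid\gamma)+\mathbb E[T\mid\gamma]\ge\sum_v\big(G(v,v)^2-G_\gamma(v,v)^2\big)\ge\sum_vG(v,v)\,\mathbb E[N_v\mid\gamma].$$

Averaging over $\gamma$ and using the law of total variance proves (14). The last claim follows from $G(v,v)\ge G(v_0,v)$, $\sum_vG(v_0,v)=\mathbb ET$, and the Cauchy–Schwarz inequality. ∎

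To compare different timers in the same matrix, we replace $G(v,v)$ by a quantity that depends only on $P$. Let $k=\lceil K^{3/4}\rceil$. Let $\rho(v)$ be the probability that the chain $P$, started at $v$, does not return to $v$ within $k$ steps. For $s>1$, define a continuous function on $[0,1]$ by

$$\varphi_s(x)=\frac1x\Big(s-\frac1x\Big)_+,\qquad\varphi_s(0)=0.$$

**Lemma 6.** If a sequence of stochastic matrices $P$ on at most $K$ states contains $(u,\alpha)$-accurate timers, then for every $s>1$,

$$\liminf_{K}\ \frac1K\sum_v\varphi_s(\rho(v))\ge(s-1)u-\alpha u^3.\tag{15}$$

*Proof.* Let $\hat G=(I-\hat Q)^{-1}$ and $n(v)=\hat G(v_0,v)$. Lemma 5 gives

$$(s-1)\hat{\mathbb E}T-\widehat{\operatorname{Var}}\,T\le\sum_vn(v)\big(s-\hat G(v,v)\big).\tag{16}$$

Let $d_1(v)=\mathbb P_v(T\le k)$ under the original law. Let $d_2(v)$ be the probability that the tilted chain from $v$ returns to $v$, but only after more than $k$ steps.

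The number $1/\hat G(v,v)$ is the probability that the tilted chain never returns to $v$. In (12), the factors $h$ cancel along a closed walk. Separating first returns within $k$ steps from later ones therefore gives

$$\big|1/\hat G(v,v)-\rho(v)\big|\le(1-z^k)+d_1(v)+d_2(v).\tag{17}$$

The first term is $O(K^{-1/4})$. We bound the other two on average.

At most $k$ visits of any trajectory are among its last $k$ visits. The tilted law has density at most $1/h(v_0)$. Hence the Markov property gives

$$\sum_vn(v)d_1(v)\le k/h(v_0)=O(K^{3/4}).$$

Next, let $\mathcal E$ be the event that some state is visited at two times more than $k$ apart. Consider the martingale of tilted conditional expectations of $T$. When the $t$-th state is $v$, it equals $t-1+\hat{\mathbb E}_vT$. On $\mathcal E$, it must therefore deviate from its mean by more than $k/2$. Doob's inequality gives

$$\hat{\mathbb P}(\mathcal E)\le4\,\widehat{\operatorname{Var}}\,T/k^2=O(K^{-1/2}).$$

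By the Markov property and the Cauchy–Schwarz inequality,

$$\sum_vn(v)d_2(v)\le\hat{\mathbb E}[T;\mathcal E]=O(K^{3/4}).$$

It follows that the states with $d_1+d_2>K^{-1/8}$ contribute at most $O(K^{7/8})$ to (16). At every other state, $n(v)\le\hat G(v,v)$, inequality (17), and uniform continuity of $\varphi_s$ give

$$n(v)\big(s-\hat G(v,v)\big)\le\varphi_s\big(1/\hat G(v,v)\big)\le\varphi_s(\rho(v))+o(1),$$

uniformly in $v$. Sum over the states, use $\varphi_s\geq0$, and divide by $K$. ∎

**Theorem 3.** The two limits in (1) hold.

*Proof.* The upper bounds are in Theorem 1. For the lower bounds, take $L=1$.

Suppose that $\epsilon^{\rm dep}_K<2e^{-2}\alpha/K^2$ along a sequence of $K$. Lemma 4 with $u=2$, followed by Lemma 5 for the tilted chain, gives $8\alpha+2\ge4$. Hence $\alpha\ge1/4$, which proves the first limit.

Suppose now that $\epsilon^{\rm ind}_K<2e^{-2}\alpha/K^2$ along a sequence of $K$. Fix memories that achieve this bound. By Lemma 4, the *same* matrices $P$ contain $(u,\alpha)$-accurate timers for every $u>0$. Choosing $u=\sqrt{(s-1)/(3\alpha)}$ in (15) gives

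$$\liminf_K\ \frac1K\sum_v\varphi_s(\rho(v))\ge\frac{2(s-1)^{3/2}}{3\sqrt{3\alpha}}\qquad\text{for every }s>1.$$

A direct integration shows that $\int_1^\infty2s^{-3}\varphi_s(x)\,ds$ equals one for $x\in(0,1]$, and zero for $x=0$. Fatou's lemma therefore yields

$$1\ge\frac{4}{3\sqrt{3\alpha}}\int_1^\infty\frac{(s-1)^{3/2}}{s^3}\,ds=\frac{4}{3\sqrt{3\alpha}}\cdot\frac{3\pi}8=\frac{\pi}{2\sqrt{3\alpha}}.$$

Thus $\alpha\ge\pi^2/12$, which proves the second limit. ∎

**Corollary 1.** As $\epsilon\to0$, the number of states needed to guarantee $\Delta\le\epsilon$ in all models of Section 1.3 is as follows.

| Controllers | Number of states |
|---|---|
| Deterministic, or consistent | $\Theta(L/\epsilon)$ |
| Randomized, with one memory for all models | $(1+o(1))\,\dfrac{\pi}{e}\sqrt{\dfrac{L}{6\epsilon}}$ |
| Randomized, with a memory chosen for the model | $(1+o(1))\,\dfrac1e\sqrt{\dfrac{L}{2\epsilon}}$ |

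## 4. Decentralized Implementation

Each user keeps a copy of the memory of Theorem 1(c). The copies agree because they use only the prescriptions, the observed transmissions and a shared random number generator. Such a generator is assumed in [1] for exploration. Here it is also used during execution. Theorem 2 shows that a controller with no randomization cannot attain the same worst-case rate.

The action map can be learned without communication. Repeating prescription $\mathsf1$ or $\mathsf2$ reveals independent Bernoulli$(p_i)$ samples to both users. Each $\ell_j$ is known once the corresponding outcome has occurred. The users can then choose, with a common tie-breaking rule, the best deterministic action map for the estimated model. There are finitely many such maps, and for fixed $\beta$ the cost of each is continuous in the parameters. Almost surely, the chosen map is therefore eventually a best one for the true model, and it satisfies the bound of Theorem 1(c).

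As in [1], the state count refers to the strategy and excludes the storage used while learning it. Since the ladder state does not determine the belief, we make no claim about unmodified Q-learning on this memory.

## 5. Conclusion

For the two-user MABC without collision rewards, we determined the worst-case loss of $K$-state common-information controllers, uniformly in the discount factor. The truncated state space of [1] is optimal up to a constant factor among deterministic controllers and among consistent ones, with loss of order $1/K$. Giving up both properties improves the loss to order $1/K^2$ and no further. Model independence can be retained, at an asymptotic cost of exactly $\pi/\sqrt3$ in the number of states. Channels with more users, and controllers with private memories, are not covered by these results.

## References

[1] J. Arabneydi and A. Mahajan, "Reinforcement learning in decentralized stochastic control systems with partial history sharing," *Proc. American Control Conference*, 2015. arXiv:2012.02051.

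[2] A. Nayyar, A. Mahajan, and D. Teneketzis, "Decentralized stochastic control with partial history sharing: A common information approach," *IEEE Trans. Automatic Control*, vol. 58, 2013.

[3] M. G. Hluchyj and R. G. Gallager, "Multiaccess of a slotted channel by finitely many users," *Proc. National Telecommunications Conference*, 1981.

[4] A. Mahajan, "Optimal decentralized control of coupled subsystems with control sharing," *IEEE Trans. Automatic Control*, vol. 58, 2013.

[5] H. Yu and D. P. Bertsekas, "On near optimality of the set of finite-state controllers for average cost POMDP," *Mathematics of Operations Research*, vol. 33, 2008.

[6] A. D. Kara and S. Yüksel, "Near optimality of finite memory feedback policies in partially observed Markov decision processes," *J. Machine Learning Research*, vol. 23, 2022.

[7] J. Subramanian, A. Sinha, R. Seraj, and A. Mahajan, "Approximate information state for approximate planning and reinforcement learning in partially observed systems," *J. Machine Learning Research*, vol. 23, 2022.

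[8] D. S. Bernstein, C. Amato, E. A. Hansen, and S. Zilberstein, "Policy iteration for decentralized control of Markov decision processes," *J. Artificial Intelligence Research*, vol. 34, 2009.

[9] E. Kutay, A. Eryilmaz, and N. Shroff, "Finite-memory control of POMDPs: Fundamental limits and efficient design," arXiv:2611.03414, 2026.

[10] M. E. Hellman and T. M. Cover, "On memory saved by randomization," *Annals of Mathematical Statistics*, vol. 42, 1971.

[11] R. Morris, "Counting large numbers of events in small registers," *Communications of the ACM*, vol. 21, 1978.

[12] D. Aldous and L. Shepp, "The least variable phase type distribution is Erlang," *Stochastic Models*, vol. 3, 1987.

[13] M. Telek, "The minimal coefficient of variation of discrete phase type distributions," *Proc. Third International Conference on Matrix-Analytic Methods in Stochastic Models*, 2000.

[14] P. Carr, "Randomization and the American put," *Review of Financial Studies*, vol. 11, 1998.

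[15] G. F. Lawler and V. Limic, *Random Walk: A Modern Introduction*. Cambridge University Press, 2010.
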